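# On Task Interference and Gradient Conflict

Claude

*Autonomous unpublished manuscript*

## Abstract

After one epoch of full-batch gradient descent, a task vector is a scaled negative gradient. This suggests that interference between task vectors is simply conflict between gradients. We determine how much of this correspondence survives longer finetuning on smooth convex losses. Measure the spread of a family of vectors by an angle that is $0^\circ$ when they coincide and $90^\circ$ when they sum to zero. If the task gradients have spread at most $\varphi$ everywhere, then the task vectors have spread at most $45^\circ+\varphi/2$ after any number of epochs. The bound is optimal for every $\varphi\in(0^\circ,90^\circ)$ and every number of tasks $T\ge 2+\cot^2\varphi$. Finetuning can therefore create interference, but it can at most halve the angular distance to total cancellation. We also construct two tasks whose gradients never conflict but whose task vectors do, and we find the worst-case order of the gap between task arithmetic and multitask training.

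## 1 Introduction

Task arithmetic [2] merges finetuned models by adding their displacements from a common base. These task vectors may cancel one another, and many merging methods aim to limit such interference [3]. Multitask learning faces a similar obstacle in conflicting gradients [4].

Zhou et al. [1] connect the two settings. They show that task arithmetic reproduces multitask gradient descent after one epoch, and agrees with it to first order in the step size afterwards. They go on to suggest that task interference corresponds to gradient conflict. Their expansion, however, is informative only near the base model. Later, each task vector accumulates gradients along its own trajectory, and agreement between gradients at a common point has no obvious bearing on the result.

In this paper we ask: **given a bound on the conflict between task gradients, how much can task vectors interfere?** For smooth convex losses we obtain an exact answer, with no restriction on training time.

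Our contributions are:

- **Half-Angle Law:** Gradient spread $\varphi$ implies task-vector spread at most $\pi/4+\varphi/2$. This is optimal for $T\ge2+\cot^2\varphi$ tasks, and that threshold is necessary up to a constant factor.
- **Interference Without Conflict:** Two tasks whose gradients have nonnegative inner product everywhere can have task vectors with negative inner product after four epochs.
- **Exact Transfer Under Anchoring:** Finetuning to convergence with a quadratic penalty toward the base preserves the bound $\varphi$.
- **Long-Horizon Error Bounds:** For $\varphi\le\pi/4$, the worst relative gap between task arithmetic and multitask training after $k$ epochs has order $\min\{\varphi\sqrt{\ln k},1\}$.

## 2 Task Interference as Gradient Conflict

As in [1], an epoch is one step of full-batch gradient descent (GD). The losses $L_1,\dots,L_T:\mathbb R^d\to\mathbb R$ are convex and $\beta$-smooth, and the step size satisfies $0<\eta\le1/\beta$. This covers linear probing and tangent-space finetuning [5] with squared or cross-entropy loss.

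**Notations.** We write $\mathbb E_t$ for the average over tasks and set $F=\mathbb E_tL_t$. Finetuning on task $t$ for $k$ epochs from $\theta_{\rm base}$ gives $\theta_t^{(k)}$ and the task vector $\tau_t^{(k)}=\theta_t^{(k)}-\theta_{\rm base}$. For a family $v=(v_1,\dots,v_T)$, let

$$
\bar v=\mathbb E_tv_t,\qquad \sigma(v)^2=\mathbb E_t\|v_t-\bar v\|^2,\qquad \angle(v)=\arctan\frac{\sigma(v)}{\|\bar v\|}\in\Big[0,\frac\pi2\Big],
$$

with $\angle(0)=0$. We call $\angle(v)$ the *spread* of $v$. It is the angle between $v\in(\mathbb R^d)^T$ and the subspace of constant families. For vectors of equal norm with mean pairwise cosine $c$, we have $\cos^2\angle(v)=(1+(T-1)c)/T$.

Fix $\varphi\in(0,\pi/2)$ and put $\delta=\tan\varphi$. The losses have *gradient spread at most $\varphi$* if

$$
\mathbb E_t\|\nabla L_t(\theta)-\nabla F(\theta)\|^2\le\delta^2\|\nabla F(\theta)\|^2\qquad\text{for all }\theta. \tag{1}
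$$

This is the usual bounded gradient diversity condition [6, 7], with constant $\lambda=\sec^2\varphi$. Its left side is the mean square of the mismatch $r_t$ of [1] at scaling coefficient $\alpha=1/T$.

> **Theorem 1 (Half-angle law).**
>
> (i) If the gradient spread is at most $\varphi$, then for every base model and every $k\geq1$,
> $$\angle(\tau^{(k)})\le\frac\pi4+\frac\varphi2. \tag{2}$$
>
> (ii) Let $T\ge2+\cot^2\varphi$ and $\varepsilon>0$. There are $T$ nonnegative convex $1$-smooth losses on some $\mathbb R^d$ with gradient spread at most $\varphi$, a base model, and an epoch $k$ for which GD with $\eta=1$ gives
> $$\angle(\tau^{(k)})\ge\frac\pi4+\frac\varphi2-\varepsilon.$$
> These task vectors have equal norms and equal pairwise cosines.

After one epoch the spread is at most $\varphi$. Further epochs can shrink the margin $\pi/2-\varphi$ by a factor of two, and no more. In terms of diversity, (2) reads

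$$
\mathbb E_t\|\tau_t^{(k)}\|^2\le\Big(2\lambda+2\sqrt{\lambda(\lambda-1)}\Big)\,\|\bar\tau^{(k)}\|^2. \tag{3}
$$

The bound does not tend to zero with $\varphi$. Identical tasks have identical task vectors, yet with enough tasks an arbitrarily small gradient spread allows a task-vector spread above $45^\circ$.

### 2.1 Interference Without Conflict

Suppose the gradients have no net conflict, meaning that $\sum_{s\ne t}\langle\nabla L_s,\nabla L_t\rangle\ge0$ everywhere. This is (1) with $\lambda=T$, so

$$
\Big\|\sum_t\tau_t^{(k)}\Big\|^2\ge\frac{1}{2+2\sqrt{1-1/T}}\sum_t\|\tau_t^{(k)}\|^2 .
$$

By Theorem 1(ii), the constant is optimal for every $T\ge3$. For three tasks, all pairwise cosines can approach $(1-\sqrt6)/4\approx-0.36$.

A condition on net conflict still allows individual pairs of gradients to conflict. Excluding those conflicts does not prevent negative cosines either.

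> **Theorem 2.** There are nonnegative convex $1$-smooth losses $L_1,L_2$ on $\mathbb R^{11}$ with $\langle\nabla L_1(\theta),\nabla L_2(\theta)\rangle\ge0$ for every $\theta$, and a base model from which GD with $\eta=1$ gives $\langle\tau_1^{(4)},\tau_2^{(4)}\rangle<0$.

In the construction, one task contracts a weight matrix from the left and the other contracts it from the right. Such gradients never conflict. Successive contractions also produce a small rotation, and the two tasks rotate in opposite directions. Appendix A.2 gives the details.

### 2.2 Proof Sketch

Both parts of Theorem 1 rest on a reformulation of (1) that compares the tasks at different points.

> **Proposition 1.** For differentiable convex losses, the following are equivalent.
>
> (a) The gradient spread is at most $\varphi$.
>
> (b) For all $x=(x_1,\dots,x_T)$ there is a point $w$ with
> $$\|w-\bar x\|\le\delta\,\sigma(x)\qquad\text{and}\qquad\mathbb E_tL_t(w)\le\mathbb E_tL_t(x_t).$$
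>
> (c) For every base model and every $\rho>0$, the *anchored* task vectors
> $$\arg\min_\tau\Big\{L_t(\theta_{\rm base}+\tau)+\frac{\|\tau\|^2}{2\rho}\Big\}$$
> have spread at most $\varphi$.
>
> The implication (b)$\Rightarrow$(c) also holds for closed proper convex functions, with $x_t$ ranging over $\operatorname{dom}L_t$.

Statement (b) says that near the average of any experts lies a single model whose mean loss is no worse than theirs.

**Stage 1: Bounding the Spread.** Apply (b) to the finetuned models. Their mean squared distance to $w$ is at most the squared distance from the base to $w$. This gives $\sigma^2\le\|\bar\tau\|^2+2\delta\sigma\|\bar\tau\|$, which is (2).

**Stage 2: Reducing to a Single Function.** Let $E$ be a Euclidean space, identified with $E\times\{0\}\subset E\times\mathbb R$, and let
$$K=\{(\zeta,y)\in E\times\mathbb R:\|\zeta\|\le\delta y\}.$$
Call a closed proper convex function $h$ on $E\times\mathbb R$ *admissible* if for every $p\in\operatorname{dom}h$ there is $w\in E$ with $p-w\in K$ and $h(w)\le h(p)$. Let $a_1,\dots,a_T\in\mathbb R^{T-1}$ be the unit vertices of a regular simplex centered at the origin.

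> **Lemma 1.** Let $h\ge0$ be admissible and $T\ge2+\delta^{-2}$. There are nonnegative convex $1$-smooth losses on $E\times\mathbb R^{T-1}$, with gradient spread at most $\varphi$, such that a GD step on $L_t$ with $\eta=1$ maps $(\zeta,ya_t)$ to $(\zeta',y'a_t)$, where $(\zeta',y')=\operatorname{prox}_h(\zeta,y)$.

**Stage 3: Building the Extremal Trajectory.** It remains to find an admissible $h$ whose proximal iterates, started at $0$, make $y/\|\zeta\|$ nearly $\tan(\pi/4+\varphi/2)$. Near-equality in Stage 1 calls for a path that stays almost on a sphere around $w$. We build one from small turns in successively new directions, and then interpolate a convex function along it. Appendix A.1 contains the full proof.

### 2.3 Bounding the Gap to Multitask Training

We next ask how quickly the extra interference can appear. Let $\theta_{\rm TA}^{(k)}=\theta_{\rm base}+\bar\tau^{(k)}$, and let $\theta_{\rm MT}^{(k)}$ be the $k$-th GD iterate on $F$. These are the two models compared in [1], at $\alpha=1/T$.

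> **Theorem 3.** (i) If the gradient spread is at most $\varphi$ and $k\ge2$, then $\sin\angle(\tau^{(k)})\le4\delta\sqrt{\ln k}$ and
> $$\|\theta_{\rm TA}^{(k)}-\theta_{\rm MT}^{(k)}\|\le\min\{4\delta\sqrt{\ln k},\,3+\delta\}\;\|\theta_{\rm MT}^{(k)}-\theta_{\rm base}\|.$$
>
> (ii) For all $\delta\le1$, $k\ge128$ and $T\ge2+\delta^{-2}$, there is an instance with gradient spread at most $\varphi$ in which both
> $$\tan\angle(\tau^{(k)})\qquad\text{and}\qquad\frac{\|\theta_{\rm TA}^{(k)}-\theta_{\rm MT}^{(k)}\|}{\|\theta_{\rm MT}^{(k)}-\theta_{\rm base}\|}$$
> are at least $\frac1{256}\min\{\delta\sqrt{\ln k},1\}$.

The condition on $T$ in Theorem 1(ii) can be weakened by at most a constant factor.

> **Proposition 2.** There is an absolute constant $C$ such that gradient spread at most $\varphi$ implies $\sin\angle(\tau^{(k)})\le C(T\delta^2)^{1/4}$ for all $k$.

The proofs are in Appendices A.3 and A.4.

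## 3 Analysis and Discussion

### 3.1 Finetuning Duration

For nearly aligned gradients, a constant amount of interference requires both $\exp(\Omega(\delta^{-2}))$ epochs and $\Omega(\delta^{-2})$ tasks. Theorem 3(ii) shows that these amounts also suffice. In this regime the gradient view of [1] remains accurate far beyond the range of a Taylor expansion, although it can eventually fail.

### 3.2 Anchoring is not Early Stopping

Early stopping and a quadratic penalty toward the base [10, 11] both keep a model close to its initialization, but they give different guarantees for merging. The penalty preserves the bound $\varphi$ at every strength, provided all tasks use the same strength. Plain GD can approach $\pi/4+\varphi/2$.

### 3.3 The Scaling Coefficient

FedExP [9] rescales the mean update by $\max\{1,\frac12\sec^2\angle(\tau)\}$ and adds a constant to a denominator to prevent blow-up. This factor plays the role of $\alpha T$ in task arithmetic. Under (1), inequality (3) bounds it by $\lambda+\sqrt{\lambda(\lambda-1)}$ for any number of local steps, even without the added constant. The bound is optimal in the range of Theorem 1(ii).

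## 4 Related work

**Task Vectors:** Our question comes from Zhou et al. [1], whose second-order error bound grows quadratically with the number of epochs. Other explanations of task arithmetic rest on weight disentanglement [5] or feature specialization [12]. Ji et al. [13] and Moayedikia [14] bound the loss interaction between given updates through curvature. Our results constrain which updates finetuning can produce.

**Multitask and Federated Learning:** Gradient conflict is studied in [4], and gradient diversity was introduced in [6]. Conditions such as (1) are common in analyses of local training [7, 8, 11]. The standard drift estimates, as in [8], take $k\eta\beta$ below a constant. The diversity of multi-step updates appears in [9, 15]. The closest argument to our Stage 1 is Lemma 1 of [9], which compares local models with a common minimizer. Replacing that minimizer by the point in Proposition 1(b) brings in (1) and removes the unknown distance to the optimum. We know of no earlier bound on update diversity in terms of gradient diversity alone that holds for every $k$.

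**Convex Gradient Dynamics:** Brézis [16, Ch. IV] shows that acute-angle conditions pass to Yosida approximations, which gives (a)$\Leftrightarrow$(c) for $T=2$ and $\varphi=\pi/4$. Theorem 2 shows that the analogous statement for GD is false. Prescribing a curve and then finding a convex function that descends along it follows Durand-Cartagena and Lemenant [17]; our interpolation must also preserve admissibility. Estimate (6) below is a discrete form of the classical energy estimate in [16]. Gupta et al. [18] obtained square-root-logarithmic path lengths for quadratics, and we borrow their use of geometrically spaced curvatures. The rotation in Theorem 2 is a real analogue of Pancharatnam's phase [19].

## 5 Limitations and Future Work

**Limitations:** The results concern convex losses and full-batch GD, and they measure interference in parameter space. Condition (1) forces every minimizer of $F$ to minimize each task, so it describes an interpolation regime. The extremal losses are synthetic, and the negative cosine in Theorem 2 is small. We have not determined the exact worst case for $T<2+\cot^2\varphi$.

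**Future Work:** The largest possible angle between the task vectors of two non-conflicting tasks remains open. It would also be useful to measure whether anchoring reduces task-vector spread in deep networks.

## 6 Conclusion

For smooth convex tasks, gradient conflict controls task interference at every finetuning horizon. Anchored finetuning preserves a spread bound $\varphi$, whereas gradient descent enlarges it to $\pi/4+\varphi/2$ in the worst case.

## A Proofs

We use the following standard facts [20]. For a closed proper convex $h$, the point $\operatorname{prox}_h(\theta)$ is the unique $p$ with $\theta-p\in\partial h(p)$. The Moreau envelope $\min_p\{h(p)+\frac12\|p-\theta\|^2\}$ is convex and $1$-smooth, with gradient $\theta-\operatorname{prox}_h(\theta)$. Hence GD on the envelope with $\eta=1$ iterates $\operatorname{prox}_h$. Also, a GD step on a convex $\beta$-smooth function $f$ with $\eta\le1/\beta$ is nonexpansive.

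Let $x_j$ be the GD iterates on such an $f$, and put $g=\nabla f(x_{j-1})$. For every $w$, smoothness and convexity give $f(x_j)\le f(w)+\langle g,x_{j-1}-w\rangle-\frac\eta2\|g\|^2$. Equivalently,

$$
\|x_j-w\|^2\le\|x_{j-1}-w\|^2+2\eta\big(f(w)-f(x_j)\big). \tag{4}
$$

Taking $w=x_{j-1}$ shows that $d_j=\|x_j-x_{j-1}\|$ satisfies $d_j^2\le2\eta(f(x_{j-1})-f(x_j))$. So $f(x_j)$ is nonincreasing, and summing (4) gives

$$
\|x_k-w\|^2\le\|x_0-w\|^2+2k\eta\big(f(w)-f(x_k)\big). \tag{5}
$$

If $x_0=0$, then taking $w=x_k$ in (4) gives

$$
\max_{j\le k}\|x_j\|\le2\|x_k\|,\qquad\sum_{j=1}^k(j-1)d_j^2\le2\eta\sum_{j=1}^k\big(f(x_j)-f(x_k)\big)\le\|x_k\|^2. \tag{6}
$$

### A.1 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** (a)$\Rightarrow$(b). Write $\sigma=\sigma(x)$, and let $w$ minimize $F$ on the closed ball of radius $\delta\sigma$ around $\bar x$. First-order optimality gives $\langle\nabla F(w),\bar x-w\rangle=\delta\sigma\|\nabla F(w)\|$. By convexity,

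$$
\mathbb E_tL_t(x_t)\ge F(w)+\langle\nabla F(w),\bar x-w\rangle+\mathbb E_t\langle\nabla L_t(w)-\nabla F(w),\,x_t-\bar x\rangle .
$$

By Cauchy–Schwarz and (1), the last term is at least $-\delta\sigma\|\nabla F(w)\|$. Thus $\mathbb E_tL_t(x_t)\ge F(w)$.

(b)$\Rightarrow$(c). Let $\tau_t$ be the anchored task vectors and $x_t=\theta_{\rm base}+\tau_t$, so that $-\tau_t/\rho\in\partial L_t(x_t)$. With $w$ from (b),

$$
0\ge\rho\,\mathbb E_t[L_t(w)-L_t(x_t)]\ge\mathbb E_t\langle\tau_t,x_t-w\rangle=\sigma^2+\langle\bar\tau,\bar x-w\rangle\ge\sigma^2-\delta\sigma\|\bar\tau\|.
$$

Hence $\sigma\le\delta\|\bar\tau\|$. Differentiability was not used.

(c)$\Rightarrow$(a). As $\rho\to0$, we have $-\tau_t/\rho=\nabla L_t(x_t)\to\nabla L_t(\theta_{\rm base})$. The inequality $\sigma\le\delta\|\bar\tau\|$ is homogeneous and passes to the limit. ∎

**Proof of Theorem 1(i).** Translate so that $\theta_{\rm base}=0$, and apply Proposition 1(b) to $\tau=\tau^{(k)}$. Averaging (5) over the tasks gives $\sigma^2+\|\bar\tau-w\|^2\le\|w\|^2$. Therefore

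$$
\sigma^2\le\|\bar\tau\|^2+2\langle\bar\tau,w-\bar\tau\rangle\le\|\bar\tau\|^2+2\delta\sigma\|\bar\tau\|.
$$

So $\sigma\le(\delta+\sqrt{1+\delta^2})\|\bar\tau\|$, and $\delta+\sqrt{1+\delta^2}=\tan(\pi/4+\varphi/2)$. ∎

**Proof of Lemma 1.** Set $h_t(\zeta,ya_t)=h(\zeta,y)$, and $h_t=+\infty$ outside $E\times\mathbb Ra_t$. Let $L_t$ be the Moreau envelope of $h_t$. Its GD step is as stated.

The vectors $-\nabla L_t(\theta)$ are the anchored task vectors of the functions $h_t$ at base $\theta$, with $\rho=1$. It therefore suffices to check (b) for the $h_t$.

Take $x_t=(\zeta_t,y_ta_t)\in\operatorname{dom}h_t$. Admissibility gives $w_t\in E$ with $\|w_t-\zeta_t\|\le\delta y_t$ and $h(w_t)\le h_t(x_t)$. Put $w=(\mathbb E_tw_t,0)$. By convexity, $h_s(w)\le\mathbb E_th_t(x_t)$ for every $s$.

Let $V=\mathbb E_t(y_t-\bar y)^2$. Since $\langle a_s,a_t\rangle=-1/(T-1)$ for $s\ne t$, we have $\|\mathbb E_ty_ta_t\|^2=V/(T-1)$. Consequently,

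$$
\|w-\bar x\|^2\le\delta^2\bar y^2+\frac V{T-1},\qquad\sigma(x)^2\ge\bar y^2+\frac{T-2}{T-1}V.
$$

Since $\delta^2(T-2)\ge1$, we get $\|w-\bar x\|\le\delta\sigma(x)$. ∎

The next lemma turns a polygonal path into a proximal trajectory.

> **Lemma 2.** Let $x_0,\dots,x_N\in E\times\mathbb R$ and $w_0,\dots,w_N\in E$ satisfy $x_m-w_m\in K$. Suppose each $D_i=x_i-x_{i-1}$ is nonzero, and
>
> (A) $\langle D_i,p-x_i\rangle>0$ for $m>i$ and $p\in\{x_m,w_m\}$;
>
> (B) $\langle D_i,w_m-x_m\rangle\ge0$ for $m\in\{i-1,i\}$.
>
> Then there is an admissible $h\ge0$ whose proximal iteration from $x_0$ reaches $x_N$ in finitely many steps.

*Proof.* For a large integer $B$, put $v_m=\sum_{j>m}B^{-j}\|D_j\|^2$. Let $h$ be the polyhedral function whose epigraph is the convex hull of the points $(x_m,v_m)$ and $(w_m,v_m)$, extended upward.

Every point $(p,h(p))$ of its graph is a convex combination of these points. Replacing each $x_m$ by $w_m$ in the combination gives $w\in E$ with $h(w)\le h(p)$ and $p-w\in K$. So $h$ is admissible.

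Define $\ell_i(p)=v_i-B^{-i}\langle D_i,p-x_i\rangle$. For $p\in\{x_m,w_m\}$,

$$
B^i\big(v_m-\ell_i(p)\big)=B^i(v_m-v_i)+\langle D_i,p-x_i\rangle .
$$

For large $B$ this is nonnegative in each of the three cases:

- If $m>i$, the first term is $O(1/B)$ and the second is positive by (A).
- If $m\in\{i-1,i\}$, the sum equals $\langle D_i,p-x_m\rangle$. This is zero for $p=x_m$ and nonnegative for $p=w_m$ by (B).
- If $m<i-1$, the first term is at least $B\|D_{i-1}\|^2$.

Thus $\ell_i\le h$, with equality on the segment $[x_{i-1},x_i]$. Hence $-B^{-i}D_i\in\partial h$ along that segment, and the proximal iteration crosses it in $B^i$ equal steps. ∎

**Proof of Theorem 1(ii).** Fix $0<\psi<\varphi$ and integers $n\geq1$ and $M\ge2$. Let $\dim E=n+2$ and $\mathbf e=(0,1)$. The cone $K$ consists of the vectors at angle at most $\varphi$ from $\mathbf e$.

*The path.* We maintain a position $x$ and a pivot $w\in E$, and write $u=x-w$. Set $x_0=w_0=0$. For a unit vector $f_0\in E$, the first step goes to $x_1=\cos\psi\,f_0+\sin\psi\,\mathbf e$, and we set $w=f_0/\cos\psi$. Then

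$$
u=\tan\psi\,(\cos\psi\,\mathbf e-\sin\psi\,f_0),\qquad\langle D_1,u\rangle=0,\qquad\|w\|^2-\|u\|^2=1.
$$

We continue with two kinds of move.

- A *shift* keeps $x$ fixed. It adds to $w$ a vector of $E$ orthogonal to all vectors used so far, with length chosen to raise the angle between $u$ and $\mathbf e$ from $\psi$ to $\varphi$. This multiplies $\|u\|$ by $\cos\psi/\cos\varphi$ and preserves $\|w\|^2-\|u\|^2$.
- A *turn* toward a unit vector $\nu$ keeps $w$ fixed. Divide the great-circle arc from $u/\|u\|$ to $\nu$, of length $\gamma<\pi$, into $M$ equal parts with endpoints $\nu_1,\dots,\nu_M=\nu$. Replace $u$ by $\langle u,\nu_j\rangle\nu_j$ for $j=1,\dots,M$. Each replacement is one step of $x$, orthogonal to the new $u$. The turn multiplies $\|u\|$ by $\cos^M(\gamma/M)$.

Perform $n$ rounds. Each consists of a shift followed by a turn in the plane of $u$ and $\mathbf e$ that lowers their angle from $\varphi$ back to $\psi$. Then perform a final turn toward $\cos\psi\,\mathbf e-\sin\psi\,w/\|w\|$. Throughout, $u\in K$.

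Let $x_1,\dots,x_N$ be the successive positions. For $1\le m<N$, let $w_m$ be the pivot when $x$ leaves $x_m$, and let $w_N$ be the final pivot.

*Condition (B).* Each step $D_i$ is orthogonal to the value of $u$ just after it, and to all later shifts. Hence

$$
\langle D_i,w-x_i\rangle=0\quad\text{for the pivot just after step }i\text{ and all later pivots.} \tag{7}
$$

This gives (B) for $m=i$. For $m=i-1$, the inner product in (B) equals $\|D_i\|^2$ if $i\ge2$, and $0$ if $i=1$.

*Condition (A), with weak inequality.* For $p=w_m$ this is (7). For $p=x_m$, by (7) it suffices to show that $\langle D_i,u\rangle\ge0$ at all later times. If $D_i$ belongs to the final turn, it is tangent to an arc of length less than $\pi$ and points forward along it, so the claim holds.

Every other step, including the first, is a positive multiple of $f+\tan\chi\,\mathbf e$. Here $f\in E$ is a unit vector, $\chi\ge\psi$, and just after the step $u$ is a positive multiple of $\mathbf e-\tan\chi\,f$. Write later values of $u$ as $y(\mathbf e-q)$, with $y>0$ and $q\in E$. The claim becomes

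$$
\langle f,q\rangle\le\tan\chi .
$$

Equality holds just after the step. Shifts do not change $\langle f,q\rangle$, and turns before the final one multiply $q$ by factors in $(0,1)$. So the claim holds up to the start of the final turn. It also holds at the end of that turn, where $\|q\|=\tan\psi\le\tan\chi$. During that turn, $u$ is a nonnegative combination of its first and last values, so the claim holds throughout.

*Strictness.* Let $f_*$ be a unit vector in the unused direction of $E$. For $\epsilon>0$, add $\epsilon mf_*$ to both $x_m$ and $w_m$. This preserves $x_m-w_m$ and (B), makes every step nonzero, and adds $\epsilon^2(m-i)>0$ to each inner product in (A).

Lemmas 2 and 1 now give an instance with base $0$ and task vectors $\tau_t^{(k)}=(\zeta,ya_t)$, where $(\zeta,y)=x_N$. These have equal norms and equal pairwise cosines, and $\tan\angle(\tau^{(k)})=y/\|\zeta\|$.

*The limit.* As $\epsilon\to0$, the direction of the final turn gives

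$$
\frac y{\|\zeta\|}\longrightarrow\frac{\cos\psi}{\|w\|/\|u\|-\sin\psi},
$$

where $w$ and $u$ have their final unperturbed values. As $M\to\infty$ with $n$ fixed, the turns preserve $\|u\|$ in the limit. Thus

$$
\|u\|\to\tan\psi\,\Big(\frac{\cos\psi}{\cos\varphi}\Big)^n,\qquad\|w\|^2-\|u\|^2\to1.
$$

Letting $n\to\infty$ sends $\|w\|/\|u\|$ to $1$. Finally, letting $\psi\uparrow\varphi$ sends the ratio to $\cos\varphi/(1-\sin\varphi)=\tan(\pi/4+\varphi/2)$. ∎

### A.2 Proof of Theorem 2

*The losses.* Let $v_0,\dots,v_4$ be the points $(0,0),(2,0),(3,2),(1,3),(-1,2)$. For small $\epsilon>0$, let $n_j\in\mathbb R^3$ be the unit vector along $(\epsilon v_j,1)$, and put $c_j=2^{5-j}$. On $\mathbb R\times\mathbb R^{3\times3}$, with the Frobenius inner product on matrices, define

$$
h(c,W)=\max\Big\{0,\ \max_{1\le j\le4}\big(c_jc-\tfrac12c_j^2+\|W^\top n_j\|\big)\Big\}.
$$

Let $f$ be its Moreau envelope, and set

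$$
L_1(c,c',W)=f(c,W),\qquad L_2(c,c',W)=f(c',W^\top).
$$

The base model is $(c_0,c_0,W_0)$, where $W_0=\operatorname{diag}(1,1,0)$.

*The gradients never conflict.* Only the components $G_t=\nabla_WL_t$ contribute to the inner product. The loss $L_1$ is invariant under $W\mapsto WO$ for orthogonal $O$, so convexity gives $\operatorname{tr}(G_1^\top WO)\le\operatorname{tr}(G_1^\top W)$. The trace of $P_1=W^\top G_1$ therefore equals its nuclear norm, and $P_1$ is symmetric positive semidefinite. In the same way, $P_2=G_2W^\top$ is symmetric positive semidefinite. For invertible $W$,

$$
\langle G_1,G_2\rangle=\operatorname{tr}\big(P_1\,W^{-1}P_2W^{-\top}\big)\ge0.
$$

By continuity, $\langle G_1,G_2\rangle\ge0$ for all $W$.

*The trajectory.* Put $W_j=(I-n_jn_j^\top)W_{j-1}$. These matrices have operator norm at most $1$. At $(c_j,W_j)$, the affine part of the $j$-th term of $h$ is positive and exceeds that of any other term $i$ by $\frac12(c_i-c_j)^2\ge2$. So the $j$-th term attains the maximum.

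Since $W_j^\top n_j=0$, the subgradients of that term are $(c_j,n_j\xi^\top)$ with $\|\xi\|\le1$. They include $(c_{j-1}-c_j,\,W_{j-1}-W_j)$. Thus GD on $f$ visits $(c_j,W_j)$ for $j\le4$. With $Z=W_4-W_0$,

$$
\tau_1^{(4)}=(-30,0,Z),\qquad\tau_2^{(4)}=(0,-30,Z^\top),\qquad\langle\tau_1^{(4)},\tau_2^{(4)}\rangle=\operatorname{tr}(Z^2).
$$

*The sign.* The third column of $Z$ vanishes, so only its upper-left $2\times2$ block contributes to this trace. After $j$ projections, a column $(\xi,0)$ with $\xi\in\mathbb R^2$ has become $\big(\xi+O(\epsilon^2),\,-\epsilon\langle v_j,\xi\rangle+O(\epsilon^3)\big)$. Projection $j$ therefore changes its first two entries by $-\epsilon^2v_j\langle v_j-v_{j-1},\xi\rangle+O(\epsilon^4)$. The block equals

$$
-\epsilon^2\sum_{j=1}^4v_j(v_j-v_{j-1})^\top+O(\epsilon^4)=-\epsilon^2\begin{pmatrix}7&8\\-8&5\end{pmatrix}+O(\epsilon^4).
$$

Hence $\operatorname{tr}(Z^2)=-54\epsilon^4+O(\epsilon^6)$, which is negative for small $\epsilon$. ∎

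### A.3 Proof of Theorem 3

**(i)** Take $\theta_{\rm base}=0$, and write $m_j=\theta_{\rm MT}^{(j)}$, $m=m_k$ and $\tau=\tau^{(k)}$. Nonexpansiveness gives

$$
\|\theta_t^{(j+1)}-m_{j+1}\|\le\|\theta_t^{(j)}-m_j\|+\eta\|\nabla L_t(m_j)-\nabla F(m_j)\|.
$$

We apply Minkowski's inequality and (1), and then Cauchy–Schwarz and (6):

$$
\big(\mathbb E_t\|\tau_t-m\|^2\big)^{1/2}\le\delta\sum_{j=1}^k\|m_j-m_{j-1}\|\le\delta\big(2+\sqrt{1+\ln(k-1)}\big)\|m\|\le4\delta\sqrt{\ln k}\,\|m\|.
$$

This bounds $g=\|\bar\tau-m\|$. It also bounds $\sin\angle(\tau)$, because a vector within relative distance $r<1$ of the constant family $(m,\dots,m)$ makes an angle at most $\arcsin r$ with it.

For the bound that is uniform in $k$, take $w$ from Proposition 1(b) applied to $\tau$. Average (5) over the tasks with comparison point $m$, and add (5) for $F$ with comparison point $w$. The loss terms sum to at most zero, leaving

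$$
\sigma^2+g^2\le2\langle m,w\rangle\le2\|m\|\big(\|m\|+g+\delta\sigma\big).
$$

Completing squares gives $g\le(1+\sqrt{3+\delta^2})\|m\|\le(3+\delta)\|m\|$.

**(ii)** Put $N=\min\{\lfloor\log_2k\rfloor-6,\lfloor\delta^{-2}\rfloor\}$. Then $N\ge1$ and $N\ge\frac18\min\{\ln k,\delta^{-2}\}$. Let $\mu_i=2^{-i-5}$ and $Q(z)=\frac12\sum_{i=1}^N\mu_iz_i^2$. With $\zeta=(z,b)\in E=\mathbb R^N\times\mathbb R$, define

$$
h(z,b,y)=\frac{Q(z)}{1+\delta y}\qquad\text{for }z\in[0,1]^N,\ 0\le y\le b,
$$

and $h=+\infty$ elsewhere. This function is closed and convex.

*Admissibility.* On the cube,

$$
(2Q)^2\le\sum_i\mu_iz_i^2\Big(\mu_i+2\sum_{j>i}\mu_j\Big)\le3\|\nabla Q\|^2,
$$

so $Q\le\|\nabla Q\|$. The gradient flow of $Q$ stays in the cube, tends to $0$, and lowers $\ln Q$ at rate at least $1$ per unit length. From $z$ it therefore reaches a point $z'$ with $Q(z')\le Q(z)/(1+\delta y)$ within length $\ln(1+\delta y)\le\delta y$. The point $(z',b,0)$ shows that $h$ is admissible. We apply Lemma 1, with base $z=(1,\dots,1)$ and $b=y=0$.

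*One step.* Write $(z',b',y')=\operatorname{prox}_h(z,b,y)$ and $s=1+\delta y'$. For $(z,b,y)\in\operatorname{dom}h$ with $z\ne0$, the optimality conditions are

$$
z_i'=\frac{z_i}{1+\mu_i/s},\qquad b'=\max\{b,y'\},\qquad(y'-y)+(y'-b)_+=\frac{\delta Q(z')}{s^2}. \tag{8}
$$

*Finetuning.* Along a single-task trajectory $b=y$, so $2(y'-y)=\delta Q(z')/s^2$. By (8), the decrease $\|z\|^2-\|z'\|^2$ lies between $4Q(z')/s$ and $5Q(z')/s$. Hence

$$
\frac\delta{10}\big(\|z\|^2-\|z'\|^2\big)\le s(y'-y)\le\frac\delta8\big(\|z\|^2-\|z'\|^2\big).
$$

The upper bound gives $y\le\delta N/8$, so $s\le2$ throughout. Since $k\mu_N\ge2$, every $z_i$ is at most $1/2$ after $k$ steps. The lower bound then gives $b=y\ge3\delta N/80\ge\delta N/32$.

*Multitask training.* A GD step on $F$ is the average of the single-task steps. Since $\sum_ta_t=0$, it applies (8) with $y=0$ and then resets $y$ to $0$. Each step has $y'\le\delta Q(z')\le\delta/64$, so $b\le\delta/64$ throughout.

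*Comparison.* Both $\sigma(\tau)=y$ and $\|\theta_{\rm TA}^{(k)}-\theta_{\rm MT}^{(k)}\|$ are at least $\delta N/64$. Both $\|\bar\tau\|$ and $\|\theta_{\rm MT}^{(k)}-\theta_{\rm base}\|$ are at most $\sqrt{2N}$. The two ratios are therefore at least $\delta\sqrt N/(64\sqrt2)\ge\frac1{256}\min\{\delta\sqrt{\ln k},1\}$. ∎

### A.4 Proof of Proposition 2

Put $\kappa=\delta\sqrt T$. We may assume that $\kappa$ is below a small absolute constant, that $k\ge2$, and that $\theta_{\rm base}=0$. All implied constants below are absolute.

Fix a task with loss $f$ and iterates $x_j$, and let $m_j$ be the multitask iterates. Put

$$
\Delta=f-F,\qquad s=k\eta,\qquad R=\|x_k\|+\|m_k\|.
$$

Condition (1) gives $\|\nabla\Delta\|\le\kappa\|\nabla F\|\le2\kappa\|\nabla f\|$. Step lengths are nonincreasing by nonexpansiveness, so (6) bounds both $\|\nabla f(x_k)\|$ and $\|\nabla F(m_k)\|$ by $2R/s$.

Let $S$ be the time-$s$ map of the gradient flow of $F$. By [16, Ch. III], it is nonexpansive and satisfies, for all $p$ and $q$,

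$$
\|Sq-q\|\le s\|\nabla F(q)\|,\qquad\|\nabla F(Sp)\|\le\|\nabla F(q)\|+\|p-q\|/s .
$$

Taking $q=m_k$ shows that $\|Sp\|=O(R)$ and $\|\nabla F(Sp)\|=O(R/s)$ whenever $\|p\|\le2R$.

Join $x_j$ to $m_j$ by three curves: the flow from $x_j$, the image under $S$ of the segment $[x_j,m_j]$, and the reversed flow from $m_j$. Along the flow,

$$
|\dot\Delta|\le\kappa\|\nabla F\|^2,\qquad-\dot F=\|\nabla F\|^2,\qquad-\dot f\ge\tfrac12\|\nabla F\|^2.
$$

The middle curve has length $O(R)$. Integrating $\nabla\Delta$ along the three curves gives

$$
|\Delta(x_j)-\Delta(m_j)|\le2\kappa\big(f(x_j)-f(Sx_j)\big)+\kappa\big(F(m_j)-F(Sm_j)\big)+O(\kappa R^2/s).
$$

By convexity, $f(Sx_j)\ge f(x_k)-O(R^2/s)$ and $F(Sm_j)\ge F(m_k)-O(R^2/s)$. With (6) and $x_0=m_0$, this yields

$$
\eta\sum_{j=0}^{k}|\Delta(x_j)-\Delta(m_j)|=O(\kappa R^2). \tag{9}
$$

Both $f$ and $F$ satisfy the standard smooth convex inequality

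$$
f(q)\ge f(p)+\langle\nabla f(p),q-p\rangle+\tfrac\eta2\|\nabla f(p)-\nabla f(q)\|^2 .
$$

Apply it to $f$ with $(p,q)=(x_j,m_j)$, and to $F$ with the points exchanged. Writing $a=\nabla f(x_j)-\nabla F(m_j)$, we obtain

$$
\begin{aligned}
\|x_{j+1}-m_{j+1}\|^2-\|x_j-m_j\|^2\le{}&2\eta\big(\Delta(m_j)-\Delta(x_j)\big)\\
&+\eta^2\big(\|a\|^2-\|a-\nabla\Delta(m_j)\|^2-\|a-\nabla\Delta(x_j)\|^2\big).
\end{aligned}
$$

The last term is at most $\eta^2(\|\nabla\Delta(x_j)\|^2+\|\nabla\Delta(m_j)\|^2)$, whose sum over $j<k$ is $O(\kappa^2R^2)$ by (6). Together with (9), this gives $\|x_k-m_k\|=O(\sqrt\kappa\,R)$.

For small $\kappa$, it follows that $\|x_k-m_k\|=O(\sqrt\kappa)\|m_k\|$ for every task. As in A.3, $\sin\angle(\tau^{(k)})=O(\sqrt\kappa)=O\big((T\delta^2)^{1/4}\big)$. ∎
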